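# Histograms of Associated Random Measures: A Criterion for Normality and the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, at finitely many points, the histogram estimator of the Radon–Nikodym derivative of two mean measures, computed from an associated sample of square integrable random measures. When the covariance matrices of the normalized cell masses converge and the covariance between distinct locations is negligible, asymptotic normality of these masses is shown to be equivalent to a Lindeberg condition on the atoms of the pooled sample. For stationary samples and regular partitions into cells of measure $h_n$, with $nh_n\to\infty$, summability of the covariances of the total masses is then enough for normality at almost all points. Under nondegeneracy conditions, a bounded off-diagonal covariance density and a third moment condition on the pooled atoms, the joint distribution function of the standardized estimator is within $O((nh_n)^{-1/2}+h_n)$ of the Gaussian one. This bound is optimal over the class of models considered.

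**AMS Mathematics Subject Classifications (2020):** 62G20, 60F05, 60G57.

**Key words:** association, random measure, histogram, Lindeberg condition, Berry–Esseen bound.

## 1. Introduction

Intensities, thinning probabilities and marking functions of point processes can all be written as the derivative of one mean measure with respect to another. Jacob and Oliveira [10] studied histogram estimators of such derivatives for independent samples, and Bensaïd and Oliveira [1] for strongly mixing ones. For associated samples, kernel methods are treated in Ferrieux [7] and Oliveira [14]; see also the monograph [15]. The result closest to ours is Theorem 4.2 of Jacob and Oliveira [11], on the joint asymptotic normality of the masses of finitely many cells. Its proof cuts the sample into consecutive blocks. Accordingly, it needs bounded off-diagonal densities for the covariance measures of all blocks, uniform convergence of averages of their diagonal densities, a Lindeberg condition and slowly changing cell sizes.

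Later work has dealt with related questions. Poinas, Delyon and Lavancier [16] and Wiroonsri [17] consider one associated point process in a growing window, under decay conditions on its covariance. Goldstein and Wiroonsri [9] obtain bounds that are linear in the covariances for bounded associated summands, in the Wasserstein distance and, for vectors, over smooth test functions. Daly [6] treats integer-valued summands. These results do not directly cover the joint distribution function of several ratios, which involves differences of associated variables.

In this article we pool the observations and subdivide the cells, so that the order of the observations plays no part. This improves the theorem of [11] in three ways.

First, given convergent covariance matrices and negligible off-diagonal covariance, we find a necessary and sufficient condition for normality, with no stationarity of any kind (Theorem 3.1). The same theorem provides a variance estimator that requires no choice of lag window.

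Second, for stationary samples and regular partitions, all the conditions on covariance densities and the Lindeberg condition can be dropped, at the price of a null set of points. Newman's summability condition [12] for the total masses suffices (Theorem 4.2).

Third, we bound the error in the joint distribution function of the estimator, without logarithmic loss (Theorem 5.1). Under a third moment condition and a bounded off-diagonal density, the bound has optimal order (Proposition 5.6). As in [11], the number of points is fixed, and the estimator is centered at the ratio of the mean masses of the cell.

Several of our tools have a history. The covariance inequalities are those of Newman [12, 13]. Compound Poisson approximation of associated sums, with errors given by covariances, appears in Boutsikas and Koutras [3] and Daly [5]. Associated point processes are compared with Poisson processes in Błaszczyszyn and Yogeshwaran [2]. Theorem 3.1 is modelled on the theorems of Lindeberg–Feller and Raikov for independent summands (see [8]). Section 5 uses Stein's method, started as in [9], and the concentration inequality technique of Chen and Shao (see [4]).

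## 2. Preliminaries

Let $B$ be a compact metric space and $\lambda$ a finite nonatomic Borel measure on $B$. The sample consists of pairs $(\xi_i,\eta_i)$, $i\ge1$, of nonnegative random measures on $B$. We put $\zeta_i=\xi_i+\eta_i$ and assume throughout that
$$\mathbb E\zeta_i(B)^2<\infty,\qquad \mathbb E\xi_i=\nu,\qquad \mathbb E\eta_i=\mu,\qquad \mu\ll\nu\ll\lambda .$$
We also assume that the sample is *associated*: any two square integrable nondecreasing functions of $(\xi_1,\eta_1,\dots,\xi_n,\eta_n)$ have nonnegative covariance. Our examples are associated because they are nondecreasing functions of independent Poisson processes and independent real variables. Write $f=\mathrm d\mu/\mathrm d\nu$ and $f_\nu=\mathrm d\nu/\mathrm d\lambda$.

For sample size $n$ we use a finite Borel partition $\Pi_n$ of $B$. The partitions need not be embedded, but we assume:

**(P1)** all cells of $\Pi_n$ have $\lambda$-measure $h_n$, and $N:=nh_n\to\infty$;

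**(P2)** the largest diameter of a cell of $\Pi_n$ tends to zero.

Let $I_n(s)$ be the cell containing $s$. The pooled measures are $S_n^\xi=\sum_{i\le n}\xi_i$, $S_n^\eta=\sum_{i\le n}\eta_i$ and $S_n=S_n^\xi+S_n^\eta$. The histogram and its centering are
$$f_n(s)=\frac{S_n^\eta(I_n(s))}{S_n^\xi(I_n(s))},\qquad g_n(s)=\frac{\mu(I_n(s))}{\nu(I_n(s))}, \tag{1}$$
a ratio with zero denominator being read as zero.

For finite signed measures $\alpha,\beta$, put
$$\langle\alpha,\beta\rangle(A)=\sum_{x\in A}\alpha\{x\}\beta\{x\},\qquad \langle\alpha\rangle=\langle\alpha,\alpha\rangle .$$
If $\alpha,\beta$ are sums of measures of the sample, then $\operatorname{Cov}(\alpha,\beta)=\mathbb E(\alpha\otimes\beta)-\mathbb E\alpha\otimes\mathbb E\beta$ is nonnegative on rectangles, and so is a nonnegative measure on $B\times B$. Since the means have no atoms, its restriction to the diagonal is $\mathbb E\langle\alpha,\beta\rangle$. In particular
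$$D_n(J)=\operatorname{Var}S_n(J)-\mathbb E\langle S_n\rangle(J)\ \ge 0 \tag{2}$$
is the off-diagonal mass of $\operatorname{Cov}(S_n,S_n)$ in $J\times J$. This is the decomposition used in [11], with no densities assumed.

For real square integrable functions of the sample, write $U\preceq\overline U$ if $\overline U+U$ and $\overline U-U$ are nondecreasing.

LEMMA 2.1 (Newman [13]). *If $U\preceq\overline U$ and $V\preceq\overline V$, then $|\operatorname{Cov}(U,V)|\le\operatorname{Cov}(\overline U,\overline V)$.*

*Proof.* Add the inequalities $\operatorname{Cov}(\overline U+U,\overline V\pm V)\ge0$ and $\operatorname{Cov}(\overline U-U,\overline V\mp V)\ge0$. □

The following notation will be used repeatedly. Fix $n$, a Borel set $J\subset B$, a number $a>0$ and real Borel functions $u,v$ on $J$ with $|u|,|v|\le a$. On $J$ define
$$X=uS_n^\eta+vS_n^\xi,\qquad R=aS_n,\qquad \varepsilon=a^2D_n(J), \tag{3}$$
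and write $X_x=X\{x\}$, $R_x=R\{x\}$. If $k$ is real and $L$-Lipschitz, then $k(X(A))\preceq LR(A)$.

Sums $\sum_A$ run over a finite Borel partition of $J$. Their limits are taken along partitions whose mesh tends to zero, *with $n$ fixed*.

LEMMA 2.2. (a) *$\sum_A(\mathbb ER(A))^2\to0$ and $\max_A\mathbb ER(A)^2\to0$.*

(b) *Let $k$ be continuous on $\{(y,t):|y|\le t\}$, with $|k(y,t)|\le Ct^2$. The function $k$ may be random if $C$ is not. Then, pathwise and in $L^1$,*
$$\sum_Ak(X(A),R(A))\longrightarrow\sum_xk(X_x,R_x).$$

(c) *$\sum_A\operatorname{Cov}(R(A),R(J\setminus A))\to\varepsilon$, and $|\operatorname{Var}X(J)-\mathbb E\langle X\rangle(J)|\le\varepsilon$.*

*Proof.* If a finite measure on a compact metric space has no atom of mass $\ge\delta$, then all sets of small enough diameter have measure less than $\delta$. Applying this to the nonatomic measures $\mathbb ER$ and $\mathbb E(R\otimes R)$ gives (a).

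For (b), fix an outcome and $\delta>0$. The finitely many points with $R_x\ge\delta$ eventually lie in different sets $A$, and the corresponding terms converge to $k(X_x,R_x)$. All other sets eventually have $R(A)<\delta$. They contribute at most $C\delta R(J)$, and so do the remaining atoms. This proves pathwise convergence, and all the sums are dominated by $CR(J)^2$.

The sum in (c) equals $\operatorname{Var}R(J)-\sum_A\operatorname{Var}R(A)$, which tends to $\varepsilon$ by (a) and (b). By Lemma 2.1 it bounds $|\operatorname{Var}X(J)-\sum_A\operatorname{Var}X(A)|$, and the last claim follows in the limit. □

## 3. Finite-Dimensional Distributions

Fix distinct points $s_1,\dots,s_r\in B$. The cells $I_{n,q}=I_n(s_q)$ are disjoint for large $n$; let $J_n$ be their union. For $q=1,\dots,r$ put
$$V_{n,q}=N^{-1/2}\big(S_n^\eta(I_{n,q})-n\mu(I_{n,q}),\ S_n^\xi(I_{n,q})-n\nu(I_{n,q})\big),$$
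$$\widehat\Gamma_{n,q}=N^{-1}\big(\langle S_n^\alpha,S_n^\beta\rangle(I_{n,q})\big)_{\alpha,\beta\in\{\eta,\xi\}} .$$
Up to the order of its coordinates, $V_n=(V_{n,1},\dots,V_{n,r})$ is the vector of Theorem 4.2 in [11]. Let $\widehat\Gamma_n$ be the block diagonal matrix with blocks $\widehat\Gamma_{n,q}$; it is computed from the data alone. The matrix $\operatorname{Cov}(V_n)-\mathbb E\widehat\Gamma_n$ has nonnegative entries, whose sum is
$$\Delta_n=D_n(J_n)/N. \tag{4}$$
We consider two conditions:

**(C)** $\Delta_n\to0$;

**(L)** for every $\delta>0$, $\ N^{-1}\,\mathbb E\sum_{x\in J_n}S_n\{x\}^2\,\mathbf I(S_n\{x\}>\delta\sqrt N)\to0$.

THEOREM 3.1. *Suppose that $\operatorname{Cov}(V_n)$ converges to a matrix $\Gamma$. The following statements are equivalent:*

(i) **(C)** *and* **(L)** *hold;*

(ii) **(C)** *holds and $V_n$ converges in distribution to $\mathcal N(0,\Gamma)$;*

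(iii) *$\widehat\Gamma_n\to\Gamma$ in probability.*

*In this case $\Gamma$ is block diagonal, with $2\times2$ blocks $\Gamma_1,\dots,\Gamma_r$.*

The proof rests on two lemmas, stated in the notation (3). The first compares $X(J)$ with the infinitely divisible law whose Lévy measure is the intensity of the sizes of the atoms of $X$. The second shows that the sum of the truncated squares of the atoms is concentrated.

LEMMA 3.2. *With $k(y)=e^{\mathrm iy}-1-\mathrm iy$,*
$$\Big|\mathbb Ee^{\mathrm i(X(J)-\mathbb EX(J))}-\exp\Big(\mathbb E\sum_xk(X_x)\Big)\Big|\le2\varepsilon .$$

*Proof.* Let $Y_A=X(A)-\mathbb EX(A)$. Separate the factors $e^{\mathrm iY_A}$ one at a time, applying Lemma 2.1 to real and imaginary parts. This gives Newman's inequality
$$\Big|\mathbb E\prod_Ae^{\mathrm iY_A}-\prod_A\mathbb Ee^{\mathrm iY_A}\Big|\le2\sum_A\operatorname{Cov}(R(A),R(J\setminus A)),$$
whose right side tends to $2\varepsilon$.

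We have $\mathbb Ee^{\mathrm iY_A}=1+z_A$, where $z_A=\mathbb Ek(Y_A)$ and $|z_A|\le\mathbb ER(A)^2$. Hence $\sum_A|z_A|$ is bounded and $\max_A|z_A|\to0$, so $\prod_A(1+z_A)-\exp\sum_Az_A\to0$. Finally, $|k'(y)|\le|y|$ gives
$$|z_A-\mathbb Ek(X(A))|\le2(\mathbb ER(A))^2 .$$
By Lemma 2.2, $\sum_Az_A\to\mathbb E\sum_xk(X_x)$. □

LEMMA 3.3. *For $\delta>0$, the variable $U=\sum_x\min(X_x^2,\delta^2)$ satisfies*
$$\mathbb E|U-\mathbb EU|\le\delta\,\big(\mathbb E\langle X\rangle(J)+4\varepsilon\big)^{1/2}.$$

*Proof.* The function $k(y)=\min(y^2,\delta^2)$ is $2\delta$-Lipschitz, and $k(y)^2\le\delta^2y^2$. By Lemma 2.1,
$$\operatorname{Var}\sum_Ak(X(A))\le\delta^2\sum_A\mathbb EX(A)^2+4\delta^2\sum_A\operatorname{Cov}(R(A),R(J\setminus A)).$$
Apply the Cauchy–Schwarz inequality and pass to the limit by Lemma 2.2. □

*Proof of Theorem 3.1.* Assume (i) and fix $\theta\in\mathbb R^{2r}\setminus\{0\}$. In (3) take $J=J_n$, $a=|\theta|/\sqrt N$ and $u,v$ constant on each cell, so that
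$$X(J_n)-\mathbb EX(J_n)=\theta\cdot V_n,\qquad \langle X\rangle(J_n)=\theta^{\mathsf T}\widehat\Gamma_n\theta .$$
By **(C)**, $\varepsilon\to0$ and $\mathbb E\langle X\rangle(J_n)\to\theta^{\mathsf T}\Gamma\theta$. By **(L)**,
$$\mathbb E\sum_x\big|e^{\mathrm iX_x}-1-\mathrm iX_x+\tfrac12X_x^2\big|\le\mathbb E\sum_xX_x^2\min(1,|X_x|)\longrightarrow0 .$$
Lemma 3.2 now gives (ii). Also, by Lemma 3.3,
$$\mathbb E\big|\langle X\rangle(J_n)-\mathbb E\langle X\rangle(J_n)\big|\le\delta\big(\mathbb E\langle X\rangle(J_n)+4\varepsilon\big)^{1/2}+2\,\mathbb E\sum_xX_x^2\,\mathbf I(|X_x|>\delta).$$
Letting $n\to\infty$ and then $\delta\to0$ proves (iii), because $\theta$ is arbitrary.

For the converses take $X=R=S_n/\sqrt N$ on $J_n$, and let $\sigma^2$ be the sum of the entries of $\Gamma$. Then
$$\Delta_n+\mathbb E\sum_xR_x^2=\operatorname{Var}R(J_n)\longrightarrow\sigma^2. \tag{5}$$

If (ii) holds, taking moduli in Lemma 3.2 shows that $\mathbb E\sum_x(1-\cos R_x)\to\sigma^2/2$. By (5),
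$$\mathbb E\sum_x\big(\tfrac12R_x^2-1+\cos R_x\big)\longrightarrow0 .$$
The function $y^2/2-1+\cos y$ is nonnegative, and on $(\delta,\infty)$ it is at least a positive multiple of $y^2$. So **(L)** holds.

If (iii) holds, then $\langle R\rangle(J_n)\to\sigma^2$ in probability. The variables $e^{-R(A)^2}$ are nonnegative nonincreasing functions of the sample, so $\mathbb E\prod_Ae^{-R(A)^2}\ge\prod_A\mathbb Ee^{-R(A)^2}$. By Lemma 2.2 this becomes, in the limit,
$$\mathbb Ee^{-\langle R\rangle(J_n)}\ge\exp\Big(-\mathbb E\sum_x(1-e^{-R_x^2})\Big).$$
Hence $\liminf_n\mathbb E\sum_x(1-e^{-R_x^2})\ge\sigma^2$. Comparing with (5), we see that the nonnegative quantity
$$\Delta_n+\mathbb E\sum_x\big(R_x^2-1+e^{-R_x^2}\big)$$
tends to zero. This gives **(C)** and, as before, **(L)**. The form of $\Gamma$ follows from (iii). □

We pass to the estimator and its Studentized version
$$T_{n,q}=\frac{S_n^\xi(I_{n,q})\,\big(f_n(s_q)-g_n(s_q)\big)}{\big\langle S_n^\eta-f_n(s_q)S_n^\xi\big\rangle(I_{n,q})^{1/2}} .$$

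THEOREM 3.4. *Suppose that $\operatorname{Cov}(V_n)\to\Gamma$, that* **(C)** *and* **(L)** *hold, and that $\nu(I_{n,q})/h_n\to f_\nu(s_q)>0$ and $g_n(s_q)\to f(s_q)$ for each $q$. Put $\sigma_q^2=(1,-f(s_q))\,\Gamma_q\,(1,-f(s_q))^{\mathsf T}$. Then*
$$\sqrt N\,\big(f_n(s_q)-g_n(s_q)\big)_{q\le r}$$
*converges in distribution to a vector of independent centered Gaussian variables with variances $\sigma_q^2/f_\nu(s_q)^2$. If all $\sigma_q>0$, then $(T_{n,q})_{q\le r}$ converges to a standard Gaussian vector.*

*Proof.* Since $V_n$ is tight and $N\to\infty$, we have $S_n^\xi(I_{n,q})/N\to f_\nu(s_q)$ in probability. When $S_n^\xi(I_{n,q})>0$, the numerator of $T_{n,q}$ equals $\sqrt N\,(1,-g_n(s_q))\cdot V_{n,q}$. Statement (ii) and Slutsky's lemma give the first claim, and hence $f_n(s_q)\to f(s_q)$ in probability. The squared denominator of $T_{n,q}$ is $N(1,-f_n(s_q))\widehat\Gamma_{n,q}(1,-f_n(s_q))^{\mathsf T}$, so (iii) gives the second claim. □

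Condition **(C)** allows long memory, and it cannot be relaxed to boundedness of $\Delta_n$. To see this, take $B=[0,1]$ with Lebesgue measure. Let $\chi$ be a symmetric random sign, and let $P_i,P_i'$ be Poisson processes of intensities $1-i^{-1/4}$ and $2i^{-1/4}$, all independent. Put $\xi_i=\eta_i=P_i+\mathbf I(\chi=1)P_i'$. All atoms of $S_n$ have mass 2, so **(L)** holds. Moreover $\operatorname{Var}S_n(B)$ has order $n^{3/2}$ and $\Delta_n$ has order $h_n\sqrt n$.

If $h_n\sqrt n\to0$, Theorem 3.1 gives normality. If $h_n\sqrt n\to1$, the covariance matrices still converge. However, conditioning on $\chi$ shows that each coordinate of $V_n$ tends to the law of $Y+4\chi/3$, with $Y$ standard Gaussian and independent of $\chi$. This law is not Gaussian.

## 4. Verification of the Conditions

We first reduce **(L)** to a condition on single observations. Write $S_{j,k}=\sum_{i=(j-1)k+1}^{jk}\zeta_i$ for the $j$th block of length $k$.

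LEMMA 4.1. *Condition* **(L)** *holds if*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\frac1N\,\mathbb E\Big(\langle S_n\rangle(J_n)-\sum_{j\le n/k}\langle S_{j,k}\rangle(J_n)\Big)=0 \tag{6}$$
*and, for every $\delta>0$,*
$$\frac1N\sum_{i\le n}\mathbb E\sum_{x\in J_n}\zeta_i\{x\}^2\,\mathbf I(\zeta_i\{x\}>\delta\sqrt N)\longrightarrow0. \tag{7}$$

*Proof.* Fix $x$ and write $y=S_n\{x\}=\sum_jy_j$, where the $y_j$ are the contributions of the blocks, including a last incomplete one. If $y>2t$, then $\sum_jy_j^2\,\mathbf I(y_j\le t)\le ty\le y^2/2$. Therefore
$$\begin{aligned}y^2\,\mathbf I(y>2t)&\le2\Big(y^2-\sum_jy_j^2\Big)+2\sum_jy_j^2\,\mathbf I(y_j>t)\\&\le2\Big(y^2-\sum_{j\le n/k}y_j^2\Big)+2k^2\sum_{i\le n}\zeta_i\{x\}^2\,\mathbf I(\zeta_i\{x\}>t/k).\end{aligned}$$
Take $2t=\delta\sqrt N$, sum over $x\in J_n$, take expectations and divide by $N$. Then let $n\to\infty$ and afterwards $k\to\infty$. □

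We can now compare with Theorem 4.2 of [11]. Its condition (16), a uniform bound on the off-diagonal densities, gives $\Delta_n=O(h_n)$, and so **(C)**. Its condition (19), applied to the cells $I_{n,q}$, gives (7). Its conditions (17) and (18) define the matrix $\Gamma$ from blocks of length $k$, by letting first $n$ and then $k$ tend to infinity. The proof of Lemma 4.3 in [11] uses in addition that $\mathbb E\widehat\Gamma_n$ tends to this same $\Gamma$. With that property, (6) holds and $\operatorname{Cov}(V_n)\to\Gamma$. Thus Theorem 3.1 yields the conclusion of [11], without the assumption $h_{n+1}/h_n\to1$.

For nonstationary samples the additional property has to be assumed. On $[0,1]$ take $h_n=1/\lceil\sqrt n\,\rceil$. Cut the indices into consecutive runs whose lengths tend to infinity, the run containing $i$ having length $O(\log i)$. For $i$ in a run of length $l$, let $\xi_i=\eta_i$ be the sum of a Poisson process of intensity $1/l$ common to the run and an individual one of intensity $1-1/l$, all these processes being independent. The conditions listed in [11] then hold with limit variance 1. But $\operatorname{Var}S_n^\xi(I_{n,q})/N\to2$, $D_n=0$, and the atoms of $S_n$ are $O(\log n)$. By Theorem 3.1, the limit law has variance 2.

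For stationary samples much less needs to be assumed. We call the partitions *regular* if

**(P3)** for each $\psi\in L^1(\lambda)$, $\ h_n^{-1}\int_{I_n(s)}\psi\,\mathrm d\lambda\to\psi(s)$ for $\lambda$-almost every $s$.

Embedded partitions are regular, by martingale convergence. By Lebesgue's differentiation theorem, so are arbitrary partitions of $B\subset\mathbb R^d$ with cell diameters $O(h_n^{1/d})$, when $\lambda$ is Lebesgue measure.

THEOREM 4.2. *Suppose that the sample is strictly stationary and that*
$$\sum_{i\ge1}\operatorname{Cov}(\zeta_1(B),\zeta_i(B))<\infty. \tag{8}$$
*For $\alpha,\beta\in\{\eta,\xi\}$, let $\gamma^{\alpha,\beta}$ be the density with respect to $\lambda$ of the finite measure*
$$\mathbb E\langle\alpha_1,\beta_1\rangle+\sum_{i\ge2}\big(\mathbb E\langle\alpha_1,\beta_i\rangle+\mathbb E\langle\alpha_i,\beta_1\rangle\big). \tag{9}$$
*Under* **(P3)**, *for $\lambda^{\otimes r}$-almost every $(s_1,\dots,s_r)$, $\operatorname{Cov}(V_n)$ tends to the block diagonal matrix with blocks $\Gamma_q=(\gamma^{\alpha,\beta}(s_q))_{\alpha,\beta}$, and* (i)–(iii) *of Theorem 3.1 hold. Theorem 3.4 applies for $\nu^{\otimes r}$-almost every $(s_1,\dots,s_r)$.*

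*Without* **(P3)**, *every subsequence has a further subsequence along which these conclusions hold.*

*Proof.* By (8), the measure
$$M=\operatorname{Cov}(\zeta_1,\zeta_1)+\sum_{i\ge2}\big(\operatorname{Cov}(\zeta_1,\zeta_i)+\operatorname{Cov}(\zeta_i,\zeta_1)\big)$$
is finite, and $\operatorname{Cov}(S_n,S_n)\le nM$. The diagonal part of $M$ dominates (9). If $\lambda(A)=0$, then every $\zeta_i(A)$ vanishes almost surely. So the marginals of $M$, and the other measures on $B$ used below, have densities. We shall apply **(P3)** to countably many of these.

*Condition* **(C)**. Disintegrate the off-diagonal part of $M$ as $M^\circ(\mathrm ds,\mathrm dt)=\lambda(\mathrm ds)\,\pi(s,\mathrm dt)$, where each $\pi(s,\cdot)$ is finite and $\pi(s,\{s\})=0$. For almost every $s$,
$$h_n^{-1}M^\circ(I_n(s)\times O)\longrightarrow\pi(s,O)$$
for all $O$ in a countable base of open sets. By **(P2)**, for such $s$ and every $t$,
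$$\limsup_n h_n^{-1}M^\circ(I_n(s)\times I_n(t))\le\pi(s,\{t\}).$$
The right side is zero for $t=s$ and for all but countably many $t$. As $\lambda$ has no atoms, $\Delta_n\le h_n^{-1}M^\circ(J_n\times J_n)\to0$ for almost every $r$-tuple.

*The covariance matrix.* Let $\gamma_k^{\alpha,\beta}$ be the density of $k^{-1}\mathbb E\langle S_k^\alpha,S_k^\beta\rangle$. This measure is (9) with the $i$th term weighted by $(1-(i-1)/k)_+$, so $\gamma_k^{\alpha,\beta}\uparrow\gamma^{\alpha,\beta}$ almost everywhere. For $n\ge k$, the corresponding entry of $\mathbb E\widehat\Gamma_{n,q}$ lies between the averages of $\gamma_k^{\alpha,\beta}$ and $\gamma^{\alpha,\beta}$ over $I_{n,q}$. It therefore tends to $\gamma^{\alpha,\beta}(s_q)$ for almost every $s_q$. Together with **(C)**, this gives $\operatorname{Cov}(V_n)\to\Gamma$.

*Condition* **(L)**. Almost everywhere, the inner limit in (6) equals
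$$\sum_q\sum_{\alpha,\beta}\big(\gamma^{\alpha,\beta}(s_q)-\gamma_k^{\alpha,\beta}(s_q)\big),$$
which tends to zero as $k\to\infty$. For an integer $m$, let $\tau_m$ be the density of
$$A\longmapsto\mathbb E\sum_{x\in A}\zeta_1\{x\}^2\,\mathbf I(\zeta_1\{x\}>m).$$
Since $\mathbb E\zeta_1(B)^2<\infty$, we have $\tau_m\downarrow0$ almost everywhere. As $N\to\infty$, the upper limit in (7) is at most $\sum_q\tau_m(s_q)$ for every $m$, for almost every $r$-tuple. So Lemma 4.1 applies.

The remaining hypotheses of Theorem 3.4 follow from **(P3)** for $f_\nu$ and $ff_\nu$.

Finally, under **(P2)** alone, cell averages of $\psi$ converge to $\psi$ in $L^1(\lambda)$. Indeed, averaging is a contraction, and the convergence is uniform for continuous $\psi$. A diagonal extraction gives, within any subsequence, one along which **(P3)** holds for the countably many functions used above. □

## 5. Rate of Convergence

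We return to samples that need not be stationary. In this section $n$ is fixed and $I_{n,1},\dots,I_{n,r}$ are distinct cells. Put
$$\sigma_{n,q}^2=\mathbb E\big\langle S_n^\eta-g_n(s_q)S_n^\xi\big\rangle(I_{n,q}),\qquad Z_{n,q}=\frac{n\nu(I_{n,q})}{\sigma_{n,q}}\big(f_n(s_q)-g_n(s_q)\big),$$
$$\Lambda_n=\frac1N\,\mathbb E\sum_{x\in J_n}S_n\{x\}^2\min\big(1,S_n\{x\}/\sqrt N\big).$$
Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Inequalities between vectors are coordinatewise.

THEOREM 5.1. *Suppose that, for some $c\ge1$ and all $q\le r$,*
$$\nu(I_{n,q})\ge h_n/c,\qquad g_n(s_q)\le c,\qquad \mathbb E\langle S_n\rangle(I_{n,q})\le cN,\qquad \sigma_{n,q}^2\ge N/c. \tag{10}$$
*Then, with a constant $C$ depending only on $r$ and $c$,*
$$\sup_{z\in\mathbb R^r}\Big|\mathbb P(Z_{n,1}\le z_1,\dots,Z_{n,r}\le z_r)-\prod_{q=1}^r\Phi(z_q)\Big|\le C\big(\Lambda_n+\Delta_n+N^{-1/2}\big). \tag{11}$$

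The proof is prepared by three lemmas. Lemma 5.2 gives an approximate integration by parts formula and a concentration bound. Lemma 5.3 solves a first order Stein equation for an orthant by a Lipschitz vector field; this is what avoids a logarithmic factor. Lemma 5.4 combines them, treating each dyadic range of atom sizes separately.

In the lemmas, $C$ depends only on $r$. We use (3) with $J$ a disjoint union of Borel sets $I_1,\dots,I_r$, and assume that $\mathbb E\langle X\rangle(I_q)=1$ for each $q$. Each set $A$ of a subdivision is taken inside some $I_q$. Put
$$W=\big(X(I_q)-\mathbb EX(I_q)\big)_{q\le r},\qquad \Lambda=\mathbb E\sum_xR_x^2\min(1,R_x),\qquad \kappa=\Lambda+\varepsilon .$$
For $A\subset I_q$ and $x\in I_q$, let $W^A=W-X(A)e_q$ and $W^x=W-X_xe_q$, where $e_q$ is the $q$th coordinate vector. If $F:\mathbb R^r\to\mathbb R$ is $L$-Lipschitz, then $F(W^A)\preceq LR(J\setminus A)$.

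LEMMA 5.2. *For every $L$-Lipschitz function $F:\mathbb R^r\to\mathbb R$,*
$$\Big|\mathbb EW_qF(W)-\mathbb E\sum_{x\in I_q}X_x\big(F(W)-F(W^x)\big)\Big|\le L\varepsilon. \tag{12}$$
*If $\kappa\le1$, then $\mathbb E|W|^2\le2r$ and, for every affine hyperplane $H$ and $\delta\ge0$,*
$$\mathbb P(\operatorname{dist}(W,H)\le\delta)\le C(\delta+\kappa). \tag{13}$$

*Proof.* Write
$$\mathbb EW_qF(W)=\sum_{A\subset I_q}\operatorname{Cov}\big(X(A),F(W^A)\big)+\sum_{A\subset I_q}\operatorname{Cov}\big(X(A),F(W)-F(W^A)\big).$$
By Lemmas 2.1 and 2.2(c), the upper limit of the modulus of the first sum is at most $L\varepsilon$. The second sum differs from $\mathbb E\sum_{A\subset I_q}X(A)(F(W)-F(W^A))$ by at most $L\sum_A(\mathbb ER(A))^2$. Lemma 2.2, applied on $I_q$ with $k(y,t)=y(F(W)-F(W-ye_q))$, gives (12).

Let $H=\{w:\theta\cdot w=t\}$ with $|\theta|=1$, and put $X'=\theta_qX$ on $I_q$. Then $X'$ has the form (3) with the same $R$, and $\mathbb E\langle X'\rangle(J)=1$. By Lemma 2.2(c), $\mathbb E(\theta\cdot W)^2\le2$, which also proves the bound on $\mathbb E|W|^2$.

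It is enough to prove (13) for $2\Lambda\le\delta\le1$. Then $U=\sum_x\min(X_x'^2,\delta^2)$ satisfies $\mathbb EU\ge1-\Lambda/\delta\ge1/2$. Let $F(w)$ be $\theta\cdot w-t$ truncated to $[-2\delta,2\delta]$, and let $E=\{|\theta\cdot W-t|\le\delta\}$. Each term $X'_x(F(W)-F(W^x))$ is nonnegative, and on $E$ it is at least $\min(X_x'^2,\delta^2)$. Combining the relations (12) with weights $\theta_q$, we obtain
$$\mathbb E(U\,\mathbf I_E)\le2\sqrt2\,\delta+\sqrt r\,\varepsilon .$$
By Lemma 3.3, $\mathbb P(E)/2\le\mathbb E(U\,\mathbf I_E)+\mathbb E|U-\mathbb EU|\le C(\delta+\varepsilon)$. □

LEMMA 5.3. *For each $z\in\mathbb R^r$ there are $C$-Lipschitz functions $F_1,\dots,F_r$ on $\mathbb R^r$ and a union $H$ of at most $r^2$ affine hyperplanes with the following properties. In a neighbourhood of each $w\notin H$, the derivative $G_q=\partial_qF_q$ exists, is bounded by $C$ and is $C(1+|w|)$-Lipschitz. Moreover,*
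$$\sum_{q=1}^r\big(G_q(w)-w_qF_q(w)\big)=\mathbf I(w\le z)-\prod_{q=1}^r\Phi(z_q),\qquad w\notin H. \tag{14}$$

*Proof.* Let
$$\omega(t,b)=\Phi(\min(t,b))\big(1-\Phi(\max(t,b))\big)/\varphi(t).$$
This is the classical solution of Stein's equation: for $t\ne b$,
$$\partial_t\omega-t\omega=\mathbf I(t\le b)-\Phi(b),\qquad 0<\omega\le1,\qquad|\partial_t\omega|\le1$$
(see [4, Lemmas 2.2 and 2.3]). With $m=\Phi/\varphi$, we have for $t<b$
$$\partial_b\omega=-\varphi(b)m(t),\quad \partial_t^2\omega=\omega+t\,\partial_t\omega,\quad \partial_t\partial_b\omega=t\,\partial_b\omega-\varphi(b),\quad \partial_b^2\omega=b\varphi(b)m(t).$$
The function $m$ is bounded on $(-\infty,1]$. For $1<t<b$ we have $\varphi(b)\le\varphi(t)$ and $b\varphi(b)\le t\varphi(t)$. So the first derivatives of $\omega$ are bounded by $C$ and the second by $C(1+|t|)$. The same holds for $t>b$, because $\omega(-t,-b)=\omega(t,b)$.

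Put $e=r^{-1/2}(1,\dots,1)$ and
$$b(w)=e\cdot w-\sqrt r\,\max_q(w_q-z_q).$$
The function $b$ is $C$-Lipschitz and invariant under translations along $e$, and $w\le z$ if and only if $e\cdot w\le b(w)$. Let $H$ be the union of the hyperplanes $\{w_q=z_q\}$ and $\{w_p-z_p=w_q-z_q\}$, $p\ne q$. Off $H$, the function $b$ is locally affine and $e\cdot w\ne b(w)$. Thus $F^0(w)=r^{-1/2}\omega(e\cdot w,b(w))$ is $C$-Lipschitz on $\mathbb R^r$, and off $H$ its second derivatives are bounded by $C(1+|w|)$. There it satisfies
$$\sum_q(\partial_q-w_q)F^0=\mathbf I(w\le z)-\Psi(w),\qquad\text{where }\Psi=\Phi\circ b .$$

The remainder $\Psi$ is bounded and $C$-Lipschitz, and we treat it one coordinate at a time. Let $Y$ be a standard Gaussian vector and put
$$\Psi_q(w)=\mathbb E\Psi(w_1,\dots,w_q,Y_{q+1},\dots,Y_r).$$
Since $b(Y)$ and $e\cdot Y$ are independent, $\Psi_0=\mathbb P(e\cdot Y\le b(Y))=\prod_q\Phi(z_q)$. For $q=1,\dots,r$ define
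$$F^q(w)=\frac1{\varphi(w_q)}\int_{-\infty}^{w_q}(\Psi_q-\Psi_{q-1})(w_1,\dots,w_{q-1},t)\,\varphi(t)\,\mathrm dt .$$
The integral over the whole line vanishes, so the usual bound on Gaussian tails gives $(1+|w_q|)|F^q(w)|\le C$. Applied to increments, the same argument shows that $(1+|w_q|)F^q$ is $C$-Lipschitz in $(w_1,\dots,w_{q-1})$. Consequently
$$\partial_qF^q=w_qF^q+\Psi_q-\Psi_{q-1}$$
is bounded, $F^q$ is $C$-Lipschitz, and $\partial_qF^q$ is $C(1+|w|)$-Lipschitz near $w$. Take $F_q=F^0+F^q$. Then (14) follows by telescoping. □

LEMMA 5.4. *We have $\sup_z|\mathbb P(W\le z)-\prod_q\Phi(z_q)|\le C\kappa$.*

*Proof.* We may assume $\kappa\le1$. Fix $z$ and $q$, take the functions of Lemma 5.3, and set $G_q=0$ on $H$. For $j\ge0$ let $\delta_j=2^{-j}$ and
$$\rho_j(w)=\min\Big\{1,\ \delta_j(1+|w|)+\big(2-\operatorname{dist}(w,H)/\delta_j\big)_+\Big\},\qquad K_j=(1-\rho_j)G_q .$$
Where $\rho_j<1$ we have $\operatorname{dist}(w,H)>\delta_j$ and $1+|w|<1/\delta_j$. Hence $\rho_j$ and $K_j$ are bounded and $C/\delta_j$-Lipschitz, and $|K_j-G_q|\le C\rho_j$. For $|y|\le\delta_j$,
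$$|F_q(w+ye_q)-F_q(w)-yK_j(w)|\le C|y|\,\rho_j(w). \tag{15}$$
Indeed, if $\rho_j(w)=1$, this is the Lipschitz property of $F_q$. Otherwise the segment avoids $H$, and $G_q$ varies on it by at most $C\delta_j(1+|w|)$. By Lemma 5.2,
$$\mathbb E\rho_j(W)\le C(\delta_j+\kappa). \tag{16}$$

Let $\psi_j$ be the tent function equal to 1 at $\delta_j/2$ and to 0 outside $(\delta_j/4,\delta_j)$. Then $\sum_j\psi_j\le1$, with equality on $(0,1/2]$. The weights $v_j=\mathbb E\sum_{x\in I_q}X_x^2\psi_j(R_x)$ therefore satisfy
$$1-2\Lambda\le\sum_jv_j\le1,\qquad\sum_jv_j\delta_j\le4\Lambda. \tag{17}$$

Let $\ell_j(t)$ be the length of $[0,t]\cap(\delta_j/4,\delta_j)$. When the sample increases, $(X(A),R(A))$ moves between two points of the cone $\{|y|\le t\}$, and the increment of $t$ is at least the absolute increment of $y$. Along the segment joining them, the derivative of $y^2\psi_j(t)$ with respect to $t$ has modulus at most $2t\psi_j+t^2|\psi_j'|\le6\delta_j\ell_j'$. Thus
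$$X(A)^2\psi_j(R(A))\preceq6\delta_j\,\ell_j(R(A)).$$
Along one fixed sequence of subdivisions, define
$$\varepsilon_j=\liminf\sum_A\operatorname{Cov}\big(\ell_j(R(A)),R(J\setminus A)\big)\ \ge0 .$$
The function $2t-\sum_{j\le m}\ell_j(t)$ is nondecreasing for every $m$. Association and Lemma 2.2(c) then give $\sum_j\varepsilon_j\le2\varepsilon$.

For $K=K_j$ and for $K=\rho_j$, Lemma 2.1 yields
$$\big|\operatorname{Cov}\big(X(A)^2\psi_j(R(A)),K(W^A)\big)\big|\le C\operatorname{Cov}\big(\ell_j(R(A)),R(J\setminus A)\big).$$
Sum over $A\subset I_q$ and pass to the limit by Lemma 2.2, noting that $\max_A|\mathbb EK(W^A)-\mathbb EK(W)|\to0$. We obtain
$$\Big|\mathbb E\sum_{x\in I_q}X_x^2\psi_j(R_x)K(W^x)-v_j\,\mathbb EK(W)\Big|\le C\varepsilon_j. \tag{18}$$

Now use (15) with $w=W^x$ and $y=X_x$, then (18) for both choices of $K$, and finally (16). The result is
$$\Big|\mathbb E\sum_{x\in I_q}\psi_j(R_x)X_x\big(F_q(W)-F_q(W^x)\big)-v_j\,\mathbb EG_q(W)\Big|\le C\big(\varepsilon_j+v_j(\delta_j+\kappa)\big).$$
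Sum over $j$. The omitted part, with weight $1-\sum_j\psi_j(R_x)$, involves only atoms with $R_x>1/2$ and is at most $C\Lambda$ in modulus. By (12) and (17),
$$|\mathbb EW_qF_q(W)-\mathbb EG_q(W)|\le C\kappa .$$

It remains to sum over $q$ and apply (14). The function $\sum_qw_qF_q(w)$ is bounded off $H$ by (14), and hence everywhere by continuity. So the error due to $H$ is at most $C\,\mathbb P(W\in H)\le C\kappa$, by (13). □

*Proof of Theorem 5.1.* Constants may now depend on $c$. We may assume $N\ge1$ and $\Delta_n\le1$. Put
$$t_q=g_n(s_q)+\frac{z_q\sigma_{n,q}}{n\nu(I_{n,q})},\qquad \widetilde\sigma_q^{\,2}=\mathbb E\langle S_n^\eta-t_qS_n^\xi\rangle(I_{n,q}).$$
Minkowski's inequality and (10) give
$$|\widetilde\sigma_q/\sigma_{n,q}-1|\le c^{3/2}|z_q|/\sqrt N. \tag{19}$$

Suppose first that all $|z_q|\le z_*:=\sqrt N/(2c^{3/2})$. Then $\widetilde\sigma_q/\sigma_{n,q}\in[1/2,3/2]$, and $|t_q|\le C$ because $\sigma_{n,q}^2\le c^3N$. Define $X=(S_n^\eta-t_qS_n^\xi)/\widetilde\sigma_q$ on $I_{n,q}$. This has the form (3) with $a=C/\sqrt N$, and Lemma 5.4 applies with $\kappa\le C(\Lambda_n+\Delta_n)$. If $S_n^\xi(I_{n,q})>0$, then
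$$Z_{n,q}\le z_q\iff X(I_{n,q})\le0\iff W_q\le z_q\sigma_{n,q}/\widetilde\sigma_q .$$
Since $\operatorname{Var}S_n^\xi(I_{n,q})\le\operatorname{Var}S_n(I_{n,q})\le(c+1)N$, Chebyshev's inequality gives $\mathbb P(S_n^\xi(I_{n,q})=0)\le C/N$. By (19),
$$|\Phi(z_q\sigma_{n,q}/\widetilde\sigma_q)-\Phi(z_q)|\le CN^{-1/2}z_q^2\,\varphi(2z_q/3)\le CN^{-1/2}.$$
This proves (11) for $z\in[-z_*,z_*]^r$.

The same bound for a single cell shows that $\mathbb P(Z_{n,q}\le-z_*)+\mathbb P(Z_{n,q}>z_*)$ is at most a multiple of the right side of (11), since $\Phi(-z_*)\le CN^{-1/2}$. Truncating the coordinates of a general $z$ to $[-z_*,z_*]$ therefore changes both distribution functions by no more than such a multiple. □

COROLLARY 5.5. *Suppose that (10) holds and that, for some $p\in(0,1]$,*
$$D_n(J_n)\le c\,nh_n^2,\qquad\mathbb E\sum_{x\in J_n}S_n\{x\}^{2+p}\le c\,nh_n. \tag{20}$$
*Then the left side of (11) is at most $C((nh_n)^{-p/2}+h_n)$.*

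*Proof.* We have $\Delta_n\le ch_n$ and, since $\min(1,y)\le y^p$, also $\Lambda_n\le cN^{-p/2}$. □

The first part of (20) follows from the bounded off-diagonal density assumed in [11]. If different observations have no common atoms, the second part is a moment condition on single observations. If the atoms of the $\zeta_i$ are bounded by a constant $b$, it follows, with another constant, from the second order condition
$$\sup_i\sum_j(1+|i-j|)^p\,\mathbb E\langle\zeta_i,\zeta_j\rangle(J_n)\le ch_n .$$
Indeed, let $y=S_n\{x\}$. For each $i$, the indices $j$ with $1+|i-j|\le y/(4b)$ contribute at most $y/2$ to $y$. Hence
$$y^{2+p}\le2(4b)^p\sum_{i,j\le n}(1+|i-j|)^p\,\zeta_i\{x\}\zeta_j\{x\}.$$

For $p=1$ and $nh_n^3=O(1)$, the corollary gives the rate $(nh_n)^{-1/2}$ of independent sampling. Our last result shows that neither term of the bound can be reduced, even by changing the centering and the scaling. As the bound is nonasymptotic, the model may depend on $n$.

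PROPOSITION 5.6. *There are $c_0,h_0>0$ with the following property. Let $B=[0,1]$ with Lebesgue measure, $r=1$, $h_n\le h_0$ and $nh_n\ge1$. There is a stationary associated sample satisfying (10) and (20), with $c=2$ and $p=1$, for which the Kolmogorov distance from the law of $f_n(s_1)$ to every nondegenerate Gaussian law is at least $c_0((nh_n)^{-1/2}+h_n)$.*

*Proof.* Write $h=h_n$. Take $\xi_i=\lambda$ and $\eta_i=P_i+\chi P_i'$. Here $P_i,P_i'$ are Poisson processes of intensities $1$ and $N^{-1/2}$, $\chi$ is a Bernoulli variable of mean $h$, and all are independent. The atoms of $S_n$ have mass one, and
$$g_n(s_1)=1+hN^{-1/2},\qquad \sigma_{n,1}^2=\mathbb E\langle S_n\rangle(J_n)=N+h\sqrt N,\qquad D_n(J_n)=h(1-h)N .$$
So (10) and (20) hold.

Let $d$ be the distance to a given Gaussian law. The law of $Nf_n(s_1)$ is the mixture of Poisson laws of means $N$ and $N+\sqrt N$, with weights $1-h$ and $h$. Its largest atom has order $N^{-1/2}$, so $d\ge c_1N^{-1/2}$.

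By the classical Berry–Esseen theorem, the distribution function of $\sqrt N(f_n(s_1)-1)$ is within $CN^{-1/2}$ of $\Phi_h(z)=(1-h)\Phi(z)+h\Phi(z-1)$. For $z\in\{-1,0,1\}$,
$$\Phi^{-1}(\Phi_h(z))=z-h\int_0^1e^{zt-t^2/2}\,\mathrm dt+O(h^2).$$
The second difference of these three values has exact order $h$, because the integral is strictly convex in $z$. For a Gaussian distribution function in place of $\Phi_h$, that second difference is zero. As $\Phi^{-1}$ is locally Lipschitz on $(0,1)$, it follows that $d\ge c_2h-CN^{-1/2}$ when $h_0$ is small. The two lower bounds on $d$ together give the claim. □
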